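# A SHORT CONVERGENCE PROOF FOR BOUNDED ADMM ITERATES IN L1 OVER L2 MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao proved a global convergence theorem for the alternating direction method of multipliers (ADMM) applied to $L_1/L_2$-regularized least squares. If $A^\top b\neq0$, the penalty parameter satisfies $\beta>2\|A\|^2$, and the iterates are bounded, then they have finite length and converge to a stationary point. We give a short proof, valid for $\beta>\|A\|^2$. The iteration is a proximal point method whose center at least halves its distance to each new iterate, so descent takes one line. The only cited result is the classical Łojasiewicz inequality for analytic functions, which we apply to one sign pattern at a time. Under the same hypotheses, we obtain linear convergence when the regularization parameter is below an explicit threshold, with no rank condition on the sensing matrix. We also give a short derivation of the formula for the proximal points of $L_1/L_2$.

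**Key words.** sparsity, proximal operator, alternating direction method of multipliers, Łojasiewicz inequality, global convergence, linear convergence

**AMS subject classifications.** 90C26, 90C90, 49N45

## 1. Introduction.

Sparse recovery asks for a vector with few nonzero entries that explains measurements $b\in\mathbb R^m$ taken by a matrix $A\in\mathbb R^{m\times n}$. The ratio of the $L_1$ and $L_2$ norms is a scale-invariant measure of sparsity, studied for example in [5, 17, 12, 18]. It leads to the model

$$\min_{x\in\mathbb R^n}F(x):=\gamma h(x)+\Phi(x),\qquad h(x):=\frac{\|x\|_1}{\|x\|_2},\qquad \Phi(x):=\frac12\|Ax-b\|_2^2, \tag{1.1}$$

where $\gamma>0$ and $h(0):=1$. Let $L$ be the largest eigenvalue of $A^\top A$.

Tao [13] proposed an ADMM scheme for (1.1), recalled in (4.1). Its convergence guarantee [13, Theorem 5.8] states that the iterates have finite length and tend to a stationary point, provided that they are bounded, $A^\top b\ne0$, and $\beta>2L$. The proof establishes descent for the augmented Lagrangian, transfers it to a second merit function, and bounds the limiting subgradients of that function. It then verifies subanalyticity in order to use the nonsmooth Kurdyka–Łojasiewicz (KL) inequality [3], and refers to [7] for the rest. Later work on the scheme [14, 15] also goes through the KL property.

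The shortest earlier route that we know uses general theory. Themelis and Patrinos [16] proved descent of the Douglas–Rachford envelope of [11], which covers all $\beta>L$ when the smooth term is convex. One then applies the KL theory of nonsmooth semialgebraic functions [2]. The recent analysis [9] of fixed-penalty ADMM likewise obtains convergence of the whole sequence from the nonsmooth KL property.

In this paper, two observations replace this machinery. First, since $\Phi$ is quadratic, the $x$-step is a proximal step for $F$ in a fixed norm, and the other two steps shrink the distance from the center to the new iterate by a factor of at least two. Second, the inequality needed for finite length can be tested along subsequences. We may therefore freeze the sign pattern of the iterates, and $F$ becomes analytic. The proof needs no limiting subdifferentials, no nonsmooth KL theorem, no uniformization over the set of accumulation points, and no induction that traps the iterates in a neighborhood. Our results are as follows.

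1. If $A^\top b\neq0$, $\beta>L$, and $\{x^k\}$ is bounded, then the iterates have finite length and converge to a stationary point (Theorem 5.3). This contains [13, Theorem 5.8]. The complete proof consists of Lemmas 3.1, 4.1, 5.1 and 5.2 and one telescoping sum.
2. Under the same hypotheses, convergence is linear for $\gamma<\bar\gamma$, where $\bar\gamma$ is explicit and depends only on $A$, $b$ and $\beta$ (Theorem 5.4). This gives [13, Theorem 5.9(ii)] without its rank assumption.
3. The description of the proximal points of $h$ in [13, Theorem 3.2] follows from one comparison inequality (Theorem 3.2).

Several ingredients are borrowed. Our merit function is the surrogate functional of Daubechies, Defrise and De Mol [4], and its minimum value is the envelope of [11, 16]. In particular, the range $\beta>L$ is due to [16]. The telescoping argument goes back to Łojasiewicz [10]; see [1] for descent methods. Reduction to finitely many smooth pieces also occurs in the KL calculus of [8]. Minimizing along rays to study the proximal operator of $h$ is due to Jia, Prater-Bennette and Shen [6].

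Statement numbers for [13] refer to its preprint version. Two auxiliary assertions of that version, Theorems 3.3(i) and 5.9(i), are false as stated; see Remark 3.3 and Example 5.5. We use no result of [13].

Section 2 fixes notation and states the Łojasiewicz inequality. Section 3 treats the proximal operator, and Section 4 rewrites the algorithm. Convergence is proved in Section 5, and Section 6 concludes. The rate is proved in Appendix A.

## 2. Preliminary.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_P^2:=v^\top Pv$ for $P\succ0$, and $\mathbf e_j$ for the $j$-th unit vector. Note that $1\le h\le\sqrt n$, and that $h(x)=1$ exactly when $x$ has at most one nonzero entry. The set $\mathrm{SGN}(x)$ consists of all $\zeta\in[-1,1]^n$ with $\zeta_i=\mathrm{sign}(x_i)$ whenever $x_i\ne0$. For $x\neq0$, put

$$G(x):=\frac{\mathrm{SGN}(x)}{\|x\|}-\frac{\|x\|_1}{\|x\|^3}\,x .$$

The graph of $\mathrm{SGN}$ is closed, so the graph of $G$ is closed away from $x=0$. As in [13], a point $x\ne0$ is *stationary* for (1.1) if

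$$0\in\gamma G(x)+\nabla\Phi(x). \tag{2.1}$$

For a nonzero sign pattern $s\in\{-1,0,1\}^n$, define

$$V_s:=\{x:\ x_i=0\text{ whenever }s_i=0\},\qquad f_s(x):=\gamma\frac{\langle s,x\rangle}{\|x\|}+\Phi(x)\quad(x\in V_s\setminus\{0\}).$$

The function $f_s$ is real analytic, and its derivatives are taken within $V_s$. If $\mathrm{sign}(x)=s$, then $\nabla f_s(x)$ is the orthogonal projection onto $V_s$ of any $\xi\in\gamma G(x)+\nabla\Phi(x)$. For such $x$ and $\xi$ we therefore have

$$f_s(x)=F(x),\qquad \|\nabla f_s(x)\|\le\|\xi\|. \tag{2.2}$$

The following classical theorem is the one result that we use without proof.

**Theorem 2.1** (Łojasiewicz [10]; see also [1]). *Let $f$ be real analytic near a point $\bar x$ of a finite-dimensional Euclidean space. Then there are $C>0$ and $p\in(1,2]$ such that $|f(x)-f(\bar x)|\le C\|\nabla f(x)\|^p$ for all $x$ near $\bar x$.*

## 3. Proximal operator.

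For $\rho>0$ and $q\in\mathbb R^n$, let

$$\mathrm{Prox}^\rho(q):=\arg\min_x\Big(h(x)+\frac\rho2\|x-q\|^2\Big).$$

This set is nonempty because the objective is lower semicontinuous and coercive.

**Lemma 3.1.** *Let $x\in\mathrm{Prox}^\rho(q)$, $r:=\|x\|$ and $\mu:=\|q\|_\infty$. Then*

$$\langle x,q\rangle=r^2,\qquad 0\le h(x)-1\le\frac\rho2(r^2-\mu^2). \tag{3.1}$$

*In particular, $\|x\|\ge\|q\|_\infty$. If $x\ne0$, then $\rho(q-x)\in G(x)$.*

*Proof.* Since $h(\tau x)\le h(x)$ for all real $\tau$, the point $x$ is the projection of $q$ onto $\mathbb Rx$. Thus $\langle x,q\rangle=r^2$ and $\|x-q\|^2=\|q\|^2-r^2$. Comparing $x$ with $q_j\mathbf e_j$, where $|q_j|=\mu$, gives (3.1). If $x\ne0$, the one-sided derivatives of the objective at $x$ in the directions $\pm\mathbf e_i$ are nonnegative. This says exactly that $\rho(q-x)\in G(x)$. ∎

The proofs of Theorems 5.3 and 5.4 need nothing else from this section. The lemma also yields the form of every proximal point.

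**Theorem 3.2.** *Let $q\ne0$ and $x\in\mathrm{Prox}^\rho(q)$. Put $a:=\|x\|_1$, $r:=\|x\|$, $\mu:=\|q\|_\infty$, $S:=\mathrm{supp}(x)$ and $t:=|S|$. Then $t\geq1$, and the following hold.*

*(i) If $t=1$, then $x=q_j\mathbf e_j$ for some $j$ with $|q_j|=\mu$. If $t\ge2$, then $\rho>a/r^3$ and $\rho\mu^2\ge2/(1+\sqrt n)$.*

*(ii) If $\rho>a/r^3$, which is always the case when $\rho\mu^2>1$, then*

$$x_i=\mathrm{sign}(q_i)\,\frac{\max\{\rho|q_i|-1/r,\,0\}}{\rho-a/r^3}\qquad(1\le i\le n), \tag{3.2}$$

*and the pair $(a,r)$ satisfies*

$$\Big(\rho-\frac a{r^3}\Big)a=\rho\sum_{i\in S}|q_i|-\frac tr,\qquad \Big(\rho-\frac a{r^3}\Big)r^2=\rho\sum_{i\in S}q_i^2-\frac1r\sum_{i\in S}|q_i|. \tag{3.3}$$

*Proof.* Lemma 3.1 gives $r\ge\mu>0$.

(i) If $S=\{j\}$, then $\langle x,q\rangle=r^2$ gives $x_j=q_j$, and $r\ge\mu$ gives $|q_j|=\mu$. If $t\ge2$, then $\eta:=a/r>1$, and $r^2=\langle x,q\rangle\le\mu a$ gives $r\le\mu\eta$. Use this to eliminate $\mu$, or else $r$, from (3.1), and divide by $\eta-1$. The two results are

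$$\rho r^2\ge\frac{2\eta^2}{\eta+1}>\eta,\qquad \rho\mu^2\ge\frac2{\eta+1}\ge\frac2{1+\sqrt n}.$$

(ii) When $t=1$ we have $a/r^3=1/\mu^2$. Together with (i), this shows that $\rho\mu^2>1$ implies $\rho>a/r^3$. The inclusion in Lemma 3.1 reads $\rho q\in(\rho-a/r^3)x+\mathrm{SGN}(x)/r$. For $\rho>a/r^3$, solving it coordinatewise gives (3.2). Summing the absolute values in (3.2) over $S$, with weights $1$ and $|q_i|$, gives (3.3). ∎

**Remark 3.3.** Theorem 3.3(i) of [13] asserts that a one-sparse proximal point exists whenever $\rho\mu^2\le1$. Take $n\ge2$ and $q=(1,\dots,1)$. The objective equals $\sqrt n$ at $q$, while its least value at a one-sparse vector is $1+\rho(n-1)/2$. So the assertion fails for $2/(1+\sqrt n)<\rho\le1$, and the constant in Theorem 3.2(i) is sharp.

## 4. Computational approach.

The scheme of [13] minimizes $\gamma h(x)+\Phi(y)$ subject to $x=y$. Given $\beta>0$ and any $y^0,z^0$, it iterates

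$$\begin{aligned}
x^{k+1}&\in\mathrm{Prox}^{\beta/\gamma}(y^k-z^k/\beta),\\
y^{k+1}&=\arg\min_y\Big(\Phi(y)+\frac\beta2\|y-x^{k+1}-z^k/\beta\|^2\Big),\\
z^{k+1}&=z^k+\beta(x^{k+1}-y^{k+1}).
\end{aligned} \tag{4.1}$$

Any proximal point may be chosen in the first step. We write $w^k:=(x^k,y^k,z^k)$. A triple $(x,y,z)$ is *stationary* if $x=y\ne0$, $z=\nabla\Phi(y)$, and (2.1) holds.

From now on $\beta>L$. Define

$$Q:=A^\top A,\qquad P:=\beta I-Q\succ0,\qquad T:=(\beta I+Q)^{-1}Q,\qquad u^k:=x^{k+1}-y^k,$$

and let

$$M(x,y):=F(x)+\frac12\|x-y\|_P^2 .$$

**Lemma 4.1.** *For $k\ge1$, we have $z^k=\nabla\Phi(y^k)$ and*

$$x^{k+1}\in\arg\min_x M(x,y^k),\qquad x^{k+1}-y^{k+1}=Tu^k. \tag{4.2}$$

*If $x^{k+1}\neq0$, then also*

$$-Pu^k\in\gamma G(x^{k+1})+\nabla\Phi(x^{k+1}). \tag{4.3}$$

*Proof.* The optimality condition of the $y$-step and the $z$-update give $z^k=\nabla\Phi(y^k)$. As $\Phi$ is quadratic,

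$$M(x,y^k)=\gamma h(x)+\Phi(y^k)+\langle z^k,x-y^k\rangle+\frac\beta2\|x-y^k\|^2 .$$

Up to a constant, this is $\gamma$ times the objective of the $x$-step. Next, $v:=x^{k+1}-y^{k+1}$ satisfies $\beta v=z^{k+1}-z^k=Q(u^k-v)$, so $v=Tu^k$. Finally, Lemma 3.1 gives $-\beta u^k-z^k\in\gamma G(x^{k+1})$. Since $z^k=\nabla\Phi(x^{k+1})-Qu^k$, this is (4.3). ∎

## 5. Theoretical analysis.

For $k\ge1$, put

$$\delta_k:=\|u^k\|_P,\qquad E_k:=M(x^{k+1},y^k)=F(x^{k+1})+\frac12\delta_k^2,$$

and let $r_0:=\|A^\top b\|_\infty/(2\beta)$.

### 5.1. Sufficient decrease.

**Lemma 5.1.** *If $\beta>L$, then*

$$E_k-E_{k+1}\ge\frac38\delta_k^2. \tag{5.1}$$

*Moreover, $E_k$ decreases to a finite limit $E_\infty$, $u^k\to0$, and $\liminf_k\|x^k\|\ge r_0$.*

*Proof.* The matrices $T$ and $P$ are diagonal in an orthonormal eigenbasis of $Q$. The eigenvalues of $T$ have the form $\lambda/(\beta+\lambda)$ with $0\le\lambda\le L$, so they lie in $[0,1/2)$. Hence $\|Tu^k\|_P\le\delta_k/2$, and (4.2) gives

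$$E_{k+1}\le M(x^{k+1},y^{k+1})\le F(x^{k+1})+\frac18\delta_k^2=E_k-\frac38\delta_k^2 .$$

Since $E_k\ge0$, the limit $E_\infty$ exists and $u^k\to0$. By Lemma 3.1 and $\|P\|\le\beta$,

$$\beta\|x^{k+1}\|\ge\|\beta y^k-z^k\|_\infty=\|Py^k+A^\top b\|_\infty\ge\|A^\top b\|_\infty-\beta\|x^{k+1}\|-\beta\|u^k\|.$$

The last claim follows. ∎

### 5.2. Global convergence and convergence rate.

Write $e_k:=E_k-E_\infty\ge0$.

**Lemma 5.2.** *Suppose that $A^\top b\ne0$, $\beta>L$, and $\{x^k\}$ is bounded. Then there is $p\in(1,2]$ such that $e_k\le\delta_k^p$ for all large $k$.*

*Proof.* Otherwise there are indices $k_1<k_2<\cdots$ with $e_{k_j}>\delta_{k_j}^{1+1/j}$. Along a subsequence, $x^{k_j+1}$ has a fixed sign pattern $s$ and converges to some $\bar x\in V_s$. Since $r_0>0$, Lemma 5.1 gives $\bar x\ne0$, so $f_s$ is analytic near $\bar x$. For $k$ in this subsequence, (2.2) and (4.3) give

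$$f_s(x^{k+1})=E_k-\frac12\delta_k^2,\qquad \|\nabla f_s(x^{k+1})\|\le\|Pu^k\|\le\sqrt\beta\,\delta_k. \tag{5.2}$$

In particular, $f_s(\bar x)=E_\infty$. Theorem 2.1 now provides $p_0\in(1,2]$ with

$$e_k=f_s(x^{k+1})-f_s(\bar x)+\frac12\delta_k^2=O(\delta_k^{p_0})$$

along the subsequence. As $\delta_k\to0$, this contradicts the choice of $k_j$ for large $j$. ∎

**Theorem 5.3.** *Let $\{w^k\}$ be generated by (4.1). Suppose that $A^\top b\ne0$, $\beta>L$, and $\{x^k\}$ is bounded. Then $\sum_{k\ge1}\|w^{k+1}-w^k\|<\infty$, and $w^k$ converges to a stationary point $w^\infty=(x^\infty,y^\infty,z^\infty)$.*

*Proof.* Take $p$ from Lemma 5.2 and set $\theta:=1/p<1$, so that $e_k^\theta\le\delta_k$ for large $k$. For such $k$ with $e_k>0$, concavity of $\tau\mapsto\tau^{1-\theta}$ and (5.1) yield

$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ \ge\ (1-\theta)\frac{e_k-e_{k+1}}{e_k^\theta}\ \ge\ \frac38(1-\theta)\,\delta_k .$$

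If $e_k=0$, then $e_{k+1}=\delta_k=0$, and the inequality between the outer terms still holds. Summation gives $\sum_k\delta_k<\infty$, hence $\sum_k\|u^k\|<\infty$. By (4.2),

$$x^{k+2}-x^{k+1}=u^{k+1}-Tu^k,\qquad y^{k+1}-y^k=u^k-Tu^k,\qquad z^{k+1}-z^k=\beta Tu^k. \tag{5.3}$$

So $\{w^k\}$ has finite length and converges. Lemmas 4.1 and 5.1 give $x^\infty=y^\infty\ne0$ and $z^\infty=\nabla\Phi(y^\infty)$. Passing to the limit in (4.3) gives (2.1). ∎

To state the rate, let $\sigma$ be the smallest positive number that is an eigenvalue of some principal submatrix of $A^\top A$. When $A^\top b\neq0$, we have $0<\sigma\le L$.

**Theorem 5.4.** *In addition to the hypotheses of Theorem 5.3, suppose that*

$$0<\gamma<\bar\gamma:=\frac{\sigma r_0^2}{3\sqrt n}=\frac{\sigma\|A^\top b\|_\infty^2}{12\sqrt n\,\beta^2}.$$

*Then there are $c>0$ and $\nu\in(0,1)$ such that $\|w^k-w^\infty\|\le c\nu^k$ for all $k\ge1$.*

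The proof is in Appendix A. It allows the sign pattern of $x^k$ to change infinitely often. The argument for the rate in [13] instead uses its Theorem 5.9(i), which asserts that both $x^k$ and $y^k$ eventually have the support of $x^\infty$. For $x^k$, this is proved under a nondegeneracy condition in [15, Theorem 4]. For $y^k$, it can fail.

**Example 5.5.** Let $A=(1,1)$, $b=1$, $\beta=17/4>2L$ and $\gamma=17/2$. With $\eta_k:=5^{-k}/20$, set

$$y^k=(1+\eta_k,\,16\eta_k),\qquad z^k=17\eta_k(1,1),\qquad x^{k+1}=(1-3\eta_k,\,0).$$

Then $y^k-z^k/\beta=(1-3\eta_k,12\eta_k)$, and $0<12\eta_k<1-3\eta_k<1$. Since $\beta/\gamma=1/2<2/(1+\sqrt2)$, Theorem 3.2(i) shows that $x^{k+1}$ is the unique proximal point. Also $z^{k+1}=\nabla\Phi(y^{k+1})$ and

$$z^{k+1}-z^k=-68\eta_{k+1}(1,1)=\beta(x^{k+1}-y^{k+1}).$$

So these sequences satisfy (4.1). Here $x^\infty=(1,0)$, but every $y^k$ has full support.

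## 6. Conclusions.

For $A^\top b\neq0$ and $\beta>L$, we proved that every bounded run of (4.1) has finite length and converges to a stationary point. The proof combines one contraction estimate with the Łojasiewicz inequality for analytic functions. When $\gamma<\bar\gamma$, the convergence is linear. As in [13], the proximal subproblem is solved exactly, and boundedness of the iterates is an assumption.

## Appendix A. Proof of Theorem 5.4.

*Proof.* Write $\bar x:=x^\infty$, $r:=\|\bar x\|\ge r_0$ and $a:=\|\bar x\|_1\le\sqrt n\,r$. Each element of $G(\bar x)$ is the projection onto $\bar x^\perp$ of $\zeta/r$ for some $\zeta\in\mathrm{SGN}(\bar x)$. Its norm is therefore at most $\sqrt n/r$.

We first show that $A\bar x\ne0$. Otherwise (2.1) gives $A^\top b\in\gamma G(\bar x)$, and so

$$2\beta r_0\le\|A^\top b\|\le\gamma\sqrt n/r_0<\sigma r_0/3 .$$

This contradicts $\sigma\le L<\beta$.

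Let $s$ be a sign pattern taken by infinitely many $x^k$. Then $\bar x\in V_s$ and $s\in\mathrm{SGN}(\bar x)$. By (5.2), $f_s(\bar x)=E_\infty$ and $\nabla f_s(\bar x)=0$. Put $g:=s/r-a\bar x/r^3\in G(\bar x)$. Differentiating twice shows that the Hessian of $f_s$ at $\bar x$ has the quadratic form

$$B(v)=\|Av\|^2-\frac{2\gamma}{r^2}\langle g,v\rangle\langle\bar x,v\rangle-\frac{\gamma a}{r^3}\Big(\|v\|^2-\frac{\langle\bar x,v\rangle^2}{r^2}\Big),\qquad v\in V_s .$$

Let $N:=V_s\cap\ker A$, and let $N'$ be its orthogonal complement in $V_s$. For $0\ne v\in N'$, we have

$$B(v)\ge\Big(\sigma-\frac{3\gamma\sqrt n}{r_0^2}\Big)\|v\|^2>0 .$$

For $0\ne v\in N$, we have $\gamma\langle g,v\rangle=\langle\nabla f_s(\bar x),v\rangle=0$. Moreover, $v$ is not parallel to $\bar x$, because $A\bar x\ne0$. Hence $B(v)<0$. (A related property of directions in $\ker A$ underlies [14, Theorem 5].)

It follows that the Hessian is nonsingular. Indeed, suppose that $v'+v$ lies in its kernel, with $v'\in N'$ and $v\in N$. Pairing with $v'-v$ gives $B(v')=B(v)$, which forces $v'=v=0$.

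By Taylor's formula, for $x\in V_s$ near $\bar x$,

$$|f_s(x)-f_s(\bar x)|=O(\|x-\bar x\|^2)=O(\|\nabla f_s(x)\|^2).$$

There are finitely many sign patterns, and for large $k$ the pattern of $x^{k+1}$ is one that occurs infinitely often. Thus (5.2) gives a constant $C\ge1$ with $e_k\le C\delta_k^2$ for all large $k$. By (5.1), for these $k$,

$$e_{k+1}\le\Big(1-\frac3{8C}\Big)e_k,\qquad \delta_k^2\le\frac83e_k .$$

So $\delta_k=O(\nu^k)$ with $\nu:=\sqrt{1-3/(8C)}$. Summing the increments (5.3) from $k$ onward completes the proof. ∎
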